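# Bayesian Physics-Informed Neural Networks Can Concentrate on the Wrong Solution of an Elliptic PDE

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the posterior of a Bayesian Physics-Informed Neural Network (PINN) carries Dirichlet data into the domain. It need not, even when the model is well specified and inference is exact. Consider the spike-and-slab prior of Zhao and Lu (2026) at any sufficiently large fixed depth. For a zero source and almost every potential of a given Hölder smoothness, we prove that the posterior fits the boundary data but concentrates at the zero function inside the domain. The same collapse occurs for tanh networks with Gaussian weights in one dimension. For $-\Delta u+u=0$ in a ball, with boundary values given by a single neuron, the PINN-loss of spike-and-slab posterior draws diverges polynomially at every depth $L\ge9$. These results contradict the contraction rate claimed for this prior. We locate the gap in its proof and show that conditioning the prior on a $C^2$ bound restores the rate.

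## 1. Introduction

A PINN (Raissi et al., 2019) treats a boundary value problem as two regression problems that share one network, one for the equation and one for the boundary condition. A Bayesian PINN (Yang et al., 2021) turns the two residuals into a likelihood and reports the posterior as its uncertainty about the solution. When only the source and the boundary values are measured, the network itself must transmit the boundary information to the interior.

A network can avoid this task. If the source is zero, it can vanish at every interior data site and rise to the boundary values within a layer that contains no site. Such layers require large weights, so one might expect a prior to suppress them. However, solving the equation also costs prior mass. This leads to our question: *which does Bayes' rule prefer, solving the equation or disconnecting the boundary?*

A rough count suggests the answer. With cubic activations and depth $L$, a layer of width $1/n$ in a ball needs weights of size about $n^{2/(3^{L-1}-1)}$. Resolving a typical $\beta$-Hölder solution in dimension $d$ from $n$ measurements takes about $n^{d/(d+2(\beta-2))}$ parameters. Under the prior of Zhao and Lu (2026), these two numbers are the respective costs in log prior mass, up to logarithms. The layer is cheaper already at modest depth.

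### 1.1. Summary of contribution

We prove that the posterior can converge to a wrong function, and we identify the limit. For almost every Hölder potential it is zero, regardless of the Dirichlet data (Theorems 3.1 and 3.3). For the operator $-\Delta+1$ we give explicit data for which the $L^1$-error is at least $n^{-\kappa}$ and the PINN-loss is at least $n^{1-2\kappa}$, where $\kappa$ is exponentially small in the depth (Theorem 3.4). These statements hold along the full sequence of sample sizes, with equally many interior and boundary measurements. Finally, we give a corrected contraction theorem (Theorem 3.6).

### 1.2. Related work

**Failure of vanilla PINNs.** Training sometimes ends at nearly trivial functions (Krishnapriyan et al., 2021; Rathore et al., 2024), and Andersen and Matsubara (2026) attribute such failures to overfitting. The idea of hiding a transition between collocation points is not ours. Doumèche et al. (2023) use it to construct minimizing sequences of the empirical loss that do not generalize; see also Langer (2026) and Wang et al. (2026). Those constructions show that spurious fits exist. We show that they can receive asymptotically all of the posterior mass, under a proper prior that penalizes large weights.

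**Bayesian neural networks and posterior contraction.** Near-minimax contraction in regression is known for sparse and dense priors (Polson and Ročková, 2018; Kong and Kim, 2025). In regression, clipping the network bounds the regression function. For a PINN the regression function involves second derivatives, which clipping does not bound. Our probabilistic tools are standard (Wong and Shen, 1995; Ghosal and van der Vaart, 2007), and Castillo (2008) uses prior-mass comparisons to prove lower bounds. Our random potential is in the spirit of Robins and Ritov (1997), where Bayes procedures fail because the prior ignores a known but complicated function.

**Bayesian PINNs.** The closest work is Zhao and Lu (2026), whose data model and prior we adopt. They state an adaptive near-minimax contraction rate in the PINN-loss. Sun et al. (2024) obtain rates when the solution itself is observed. Oguadimma (2026) puts separate priors on the source and the boundary data and applies the exact solution operator, which avoids the mechanism studied here. Obermayr and Peharz (2026) identify a bias in the posterior of unknown physical parameters, whereas our operator is known. We are not aware of an earlier proof that a Bayesian PINN converges to a wrong solution of a well-posed forward problem.

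## 2. Preliminaries

### 2.1. Notation

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, and let $\mu,\nu$ be the uniform probability measures on $\Omega$ and $\partial\Omega$. We write $C^\beta$ for Hölder spaces and $\mathcal N(\delta,\mathcal G)$ for the covering number of $\mathcal G$ in $C^2(\bar\Omega)$. Constants in $\lesssim$ and $O(\cdot)$ may depend on all fixed quantities, including the depth, but not on the asymptotic parameters $n,t,l,\delta$.

**Deep neural network spaces.** Let $\sigma(y)=\max(y,0)^3$ and fix $L\ge3$. The network $f_\theta$ consists of $L$ affine maps separated by $\sigma$, so it has $L-1$ hidden layers, each of width $W$. Set $u_\theta=\operatorname{clip}\circ f_\theta$, with the cutoff of Zhao and Lu (2026, Appendix D) at a level $F>0$. This cutoff is a nondecreasing $C^2$ cubic spline. It is the identity on $[-F,F]$ and equals $\pm2F$ outside $[-2F,2F]$. For $t\ge3$ define

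$$\mathcal F(t)=\{u_\theta:\ W\le t,\ \|\theta\|_0\le t,\ \|\theta\|_\infty\le t\log t\}.$$

### 2.2. Elliptic PDEs

Let $u^*\in C^2(\bar\Omega)$ solve

$$\mathcal Lu:=-\operatorname{div}(A\nabla u)+Vu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1}$$

The matrix $A$ is smooth, symmetric and uniformly positive definite. The potential $V$ is positive and Hölder continuous on $\bar\Omega$. Both are known.

### 2.3. Physics-Informed Neural Network

The data $\mathcal D^{(n)}$ are the pairs $(X_i,f(X_i)+Z_i)$ and $(Y_i,g(Y_i)+Z_i')$ for $i\le n$. Here $X_i\sim\mu$, $Y_i\sim\nu$ and $Z_i,Z_i'\sim N(0,1)$ are all independent. For fixed $\lambda>0$, the PINN-loss and its truncated version are

$$\mathcal E(u)=\|\mathcal Lu-f\|_{L^2(\Omega)}^2+\lambda\|u-g\|_{L^2(\partial\Omega)}^2,$$

$$\mathcal T(u)=\int\min\{1,(\mathcal Lu-f)^2\}\,d\mu+\int\min\{1,(u-g)^2\}\,d\nu .$$

### 2.4. Priors

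Unless stated otherwise, $\Pi$ is the law of $u_\theta$ under the following prior of Zhao and Lu.

- The width $W$ is Poisson with parameter $\lambda_W$, conditioned to be positive.
- Given $W$, each of the $T=O(W^2)$ parameters is independently active with probability $(1+T^{\lambda_S})^{-1}$. Inactive parameters are zero.
- Given an independent $B\sim\operatorname{Exp}(\lambda_B)$, the active parameters are independent and uniform on $[-B,B]$.

We allow any $\lambda_W,\lambda_B>0$ and $\lambda_S\ge1$. Their choice is $\lambda_W=\lambda_B=1$ and $\lambda_S=2$.

### 2.5. Posterior contraction

Let $\Lambda(u)$ be the likelihood ratio of $u$ to $u^*$, so that $\Pi(E\mid\mathcal D^{(n)})=\int_E\Lambda\,d\Pi\big/\int\Lambda\,d\Pi$. We say that the posterior *concentrates on* $E_n$ if $\Pi(E_n\mid\mathcal D^{(n)})\to1$ in probability under $u^*$. For $\beta>2$ put

$$s=\beta-2,\qquad \epsilon_n=n^{-s/(d+2s)}(\log n)^{1/2}.$$

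The conclusion of Zhao and Lu (2026, Theorem 3.1) is concentration on $\{\mathcal E\le M_n^2\epsilon_n^2\}$ for every $M_n\to\infty$.

## 3. Main Results

### 3.1. Collapse to the trivial solution

Fix $\beta>2$, a positive $V_0\in C^s(\bar\Omega)$ and $\tau>0$. Let $\psi\in C^\infty(\mathbb R^d)$ be positive on $(0,1)^d$ and zero elsewhere. "Almost every $V$" refers to the random series

$$V(x)=V_0(x)+\tau\sum_{j\ge1}j^{-2}2^{-js}\sum_{k\in\mathbb Z^d}\xi_{jk}\,\psi(2^jx-k), \tag{2}$$

where the $\xi_{jk}$ are independent and uniform on $[0,1]$. Every realization satisfies $V\ge V_0$ and $\|V-V_0\|_{C^s}\le C\tau$. The potentials covered below are therefore dense among positive $C^s$ potentials. The potential is drawn once and stays fixed as $n\to\infty$.

**Theorem 3.1.** *There is a depth $L_0(d,\beta)$, of order $\log(d+\beta)$, such that the following holds for every $L\ge L_0$ and almost every $V$. Let $f=0$, and let $g\in C^\beta(\partial\Omega)$ satisfy $0<\|g\|_\infty\le F$. Then, for every $\eta>0$, the posterior concentrates on*

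$$\big\{u:\ \|u\|_{L^2(\Omega)}\le\eta,\quad \|u-g\|_{L^2(\partial\Omega)}\le\eta,\quad \mathcal E(u)\ge\epsilon_n^{-2}\big\}.$$

*If $\Omega$ is the unit ball and $g$ is constant, the condition $L\ge L_0$ can be replaced by $3^{L-1}>3+4(\beta-2)/d$.*

The last condition holds for all $L\ge3$ and all $d$ when $\beta\le3$. Since $u^*\ne0$, the theorem also rules out valid uncertainty quantification.

**Corollary 3.2.** *In the setting of Theorem 3.1, the posterior mean tends to zero in $L^2(\Omega)$, in probability. The smallest closed $L^2$-ball around it with posterior mass at least $0.95$ contains $u^*$ with probability tending to zero.*

Sparsity, clipping and the cubic activation are not essential. The next result concerns the type of prior used by Yang et al. (2021).

**Theorem 3.3.** *Let $\Omega=(-1,1)$, $f=0$ and $2/H<a<1/(2\beta-3)$. Let the prior be the law of a fully connected tanh network with $H$ hidden layers, width $2\le W_n\le n^{a/2}$ and independent $N(0,1)$ parameters. For almost every $V$, every $g$ and every $\eta>0$, the posterior concentrates on $\{u:\mu(|u|>\eta)\le\eta\}$.*

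### 3.2. Divergence for constant coefficients

We return to the spike-and-slab prior and give an explicit example with smooth coefficients.

**Theorem 3.4.** *Let $\Omega$ be the unit ball in dimension $d\ge2$, and consider*

$$-\Delta u+u=0\ \text{ in }\Omega,\qquad u=c\max(x_1,0)^r\ \text{ on }\partial\Omega,$$

*where $0<c<F$ and $r\in\{3,9,27,\dots\}$. Suppose that*

$$\kappa:=6\sqrt{(r+2)(L-1)\,3^{1-L}}<\tfrac12 .$$

*Then the posterior concentrates on*

$$\big\{u:\ \|u-u^*\|_{L^1(\Omega)}\ge n^{-\kappa},\quad \mathcal E(u)\ge n^{1-2\kappa}\big\}.$$

For $r=3$ the hypothesis holds whenever $L\ge9$. At $L=12$, for example, the loss exceeds $n^{0.78}$. The solution lies in $C^\beta(\bar\Omega)$ for every $\beta<r$, so no finite smoothness prevents the divergence at large depth.

**Remark 3.5.** For $2<\beta<r$ and small $c$, this example satisfies all the hypotheses of Zhao and Lu (2026, Theorem 3.1). That theorem asserts the existence of a suitable prior. Its proof takes $L$ to be a constant large enough for spline approximation and uses no upper bound on this constant. Theorem 3.4 shows that no depth $L\ge9$ gives the claimed adaptive rate. Under the finite smoothness of $V$ allowed in their Remark 3.4, with $\beta=\beta^*<3$, our Theorem 3.1 excludes every $L\ge3$.

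The gap lies in the proof of their Proposition 4.3. It requires uniform bounds on $u$, $\nabla u$ and $\nabla^2u$ over the sieve and attributes them to the cutoff, which bounds only $u$. Their minimax lower bound does not use this step.

### 3.3. Restoring posterior contraction

**Theorem 3.6.** *Let $2<\beta\le\beta^*$, $\|u^*\|_{C^\beta}\le K$, $F=K+1$ and $L\ge2+\lceil\log_3(d+\beta^*)\rceil$. There is a constant $M$ such that:*

1. *under $\Pi$, the posterior concentrates on $\{\mathcal T\le M\epsilon_n^2\}$;*
2. *under $\Pi$ conditioned on $\{\|u\|_{C^2(\bar\Omega)}\le K+1\}$, it concentrates on $\{\mathcal E\le M\epsilon_n^2\}$.*

The second part follows the strategy of Zhao and Lu, with the missing bound imposed through the prior. The first part shows what the original posterior does learn. Its residual is small outside a set of vanishing measure. That set can still carry a source large enough to change the solution everywhere.

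## 4. Proof Sketch

We state the intermediate results here. Appendix A proves them, and Appendix B deduces the main results.

### 4.1. The cheapest fit limits the posterior

Fix $a\in(0,1)$ and put $N_n=n^a\log n$. Call a deterministic sequence $v_n\in C^2(\bar\Omega)$ an *$a$-fit* if there are sets $\Omega_n\subset\Omega$ such that

$$n\,\mu(\Omega\setminus\Omega_n)\to0,\qquad \sup_{\Omega_n}|\mathcal Lv_n-f|^2+\sup_{\partial\Omega}|v_n-g|^2\lesssim n^{a-1}. \tag{3}$$

An $a$-fit need not be close to $u^*$. Even so, it can replace $u^*$ in the usual prior-mass condition.

**Lemma 4.1.** *Let $\Pi$ be any prior on $C^2(\bar\Omega)$, possibly depending on $n$. Suppose that an $a$-fit $v_n$, Borel sets $\mathcal F_n$ and a constant $\xi>0$ satisfy, for large $n$,*

$$\Pi(\|u-v_n\|_{C^2}\le1/n)\ge e^{-\xi N_n}, \tag{4}$$

$$\Pi(\mathcal F_n^c)\lesssim e^{-(\xi+2)N_n}, \tag{5}$$

$$\sup_{u\in\mathcal F_n}\|u\|_{C^2}\le n^{O(1)},\qquad \log\mathcal N(n^{-k},\mathcal F_n)\lesssim N_n\ \text{ for each fixed }k. \tag{6}$$

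*Then, for some $M$, the posterior concentrates on $\{u\in\mathcal F_n:\mathcal T(u)\le MN_n/n\}$.*

**Proposition 4.2.** *If there is an $a$-fit with $v_n\in\mathcal F(O(n^a))$, then the spike-and-slab prior satisfies (4)–(6) with $\mathcal F_n=\mathcal F(Cn^a)$ for some integer $C$.*

**Construction of the boundary layer.** The next result supplies fits with small $a$.

**Proposition 4.3.** *Let $f=0$ and $\|g\|_\infty\le F$. An $a$-fit with $v_n\in\mathcal F(O(n^a))$ exists in each of the following cases.*

1. *$g\in C^\beta(\partial\Omega)$, $L\ge L_0(d,\beta)$ and $a=d/(d+2\beta)$.*
2. *$\Omega$ is the unit ball, $g$ is the restriction of a fixed network with $L-2$ hidden layers, and $2/(3^{L-1}-1)<a<1$.*

In the first case $a<d/(d+2s)$. The saving comes from matching only the values of $g$, and not two derivatives of a solution.

### 4.2. Proof sketch of Theorems 3.1 and 3.3

Where $\mathcal Lu\approx0$ and $u$ is not small, we have $V\approx\operatorname{div}(A\nabla u)/u$. A nontrivial approximate solution therefore encodes the potential on a set of positive measure. A sieve with small entropy cannot do this for a typical $V$.

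**Proposition 4.4.** *Let $f=0$ and $a<d/(d+2s)$. Let $\mathcal F_n$ satisfy (6) and not depend on $V$. For almost every $V$, and all $g$, $M$ and $\eta>0$,*

$$\sup\{\mu(|u|>\eta):\ u\in\mathcal F_n,\ \mathcal T(u)\le MN_n/n\}\to0,$$

*where the supremum of the empty set is zero.*

An inaccurate function with small truncated loss must have a large PINN-loss.

**Lemma 4.5.** *Uniformly over $u\in C^2(\bar\Omega)$ with $|u|\le2F$,*

$$\|u-u^*\|_{L^1(\Omega)}\lesssim\mathcal T(u)^{1/2}\big(1+\mathcal E(u)^{1/2}\big).$$

### 4.3. Proof sketch of Theorem 3.4

For one explicit equation, an entropy argument is unavailable. We use instead the singularity of $u^*$ along $\partial\Omega\cap\{x_1=0\}$. Near this set, high derivatives of $u^*$ exceed those of every polynomial piece of a small network.

**Proposition 4.6.** *For the equation in Theorem 3.4, put $p=3^{L-1}$ and*

$$\omega=2\sqrt{2p(r+2)(L-1)}+(L-1)(r+1).$$

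*For large $t$, every network with $W\le t$ and $\|\theta\|_\infty\le t$ satisfies $\|u_\theta-u^*\|_{L^1(\Omega)}\gtrsim t^{-\omega}$.*

The layer confines the posterior to $t\approx n^{2/p}$, while $\omega$ grows only like $\sqrt{pL}$. The resulting lower bound $t^{-\omega}$ is thus a very small negative power of $n$.

## 5. Conclusion and Discussion

A Bayesian PINN favors inexpensive explanations of its data, and disconnecting the boundary can be less expensive than solving the equation. Convergence to the trivial solution can therefore be a property of the exact posterior, which a better sampler cannot remove. A bound on second derivatives restores the adaptive rate.

Several questions remain. For constant coefficients we prove divergence of the loss and very slow contraction, but we do not decide whether the posterior is consistent in $L^2$. Depths $L\le8$ are also open in that setting. Our negative results assume a zero source, and the tanh result is limited to one dimension and moderate widths.

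## References

- Andersen, N. T. and Matsubara, T. (2026). PINNs failure modes are overfitting. arXiv:2605.30910.
- Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.
- Doumèche, N., Biau, G. and Boyer, C. (2023). On the convergence of PINNs. arXiv:2305.01240.
- Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35.
- Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order.* Springer.
- Kong, I. and Kim, Y. (2025). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. *J. Mach. Learn. Res.* 26.
- Krishnapriyan, A. S., Gholami, A., Zhe, S., Kirby, R. M. and Mahoney, M. W. (2021). Characterizing possible failure modes in physics-informed neural networks. arXiv:2109.01050.
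- Langer, A. (2026). The ill-posed foundations of physics-informed neural networks and their finite-difference variants. arXiv:2601.07017.
- Obermayr, M. and Peharz, R. (2026). Uncovering and fixing collider bias in Bayesian PINNs. arXiv:2610.11737.
- Oguadimma, E. E. (2026). Operator-split Bayesian learning for elliptic PDEs with unequal interior and boundary data. arXiv:2607.14680.
- Polson, N. G. and Ročková, V. (2018). Posterior concentration for sparse deep learning. *NeurIPS*.
- Raissi, M., Perdikaris, P. and Karniadakis, G. E. (2019). Physics-informed neural networks. *J. Comput. Phys.* 378.
- Rathore, P., Lei, W., Frangella, Z., Lu, L. and Udell, M. (2024). Challenges in training PINNs: a loss landscape perspective. arXiv:2402.01868.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
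- Sun, Y., Mukherjee, D. and Atchadé, Y. (2024). On the estimation rate of Bayesian PINN for inverse problems. arXiv:2406.14808.
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
- Wang, S., Koohy, S., Lu, Y. and Perdikaris, P. (2026). When PINNs go wrong: pseudo-time stepping against spurious solutions. Preprint.
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.
- Yang, L., Meng, X. and Karniadakis, G. E. (2021). B-PINNs: Bayesian physics-informed neural networks for forward and inverse PDE problems with noisy data. *J. Comput. Phys.* 425.
- Zhao, Y. and Lu, Y. (2026). Posterior concentration of Bayesian physics-informed neural networks for elliptic PDEs. *ICML*; arXiv:2605.08672.

## A. Proof of the results in Section 4

### A.1. Proof of Lemma 4.1

With $r_u=\mathcal Lu-f$ and $\tilde r_u=u-g$,

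$$\log\Lambda(u)=\sum_{i\le n}\Big[Z_ir_u(X_i)-\tfrac12r_u(X_i)^2+Z_i'\tilde r_u(Y_i)-\tfrac12\tilde r_u(Y_i)^2\Big]. \tag{7}$$

**The denominator.** Let $U_n$ be the ball in (4). By (3), with probability tending to one all the $X_i$ lie in $\Omega_n$. On this event, the residuals in (7) are $O(n^{(a-1)/2})$ uniformly over $U_n$. Jensen's inequality for $\Pi(\cdot\mid U_n)$ gives

$$\log\int\Lambda\,d\Pi\ge-\xi N_n-O(n^a)+G_n,$$

where, given the sites, $G_n$ is a centered Gaussian variable of variance $O(n^a)$. Hence, with probability tending to one,

$$\int\Lambda\,d\Pi\ge e^{-(\xi+1)N_n}. \tag{8}$$

**Outside the sieve.** We have $\mathbb E\int_{\mathcal F_n^c}\Lambda\,d\Pi=\Pi(\mathcal F_n^c)$. By (5), (8) and Markov's inequality, the posterior concentrates on $\mathcal F_n$.

**Inside the sieve.** Let $\mathcal B_n=\{u\in\mathcal F_n:\mathcal T(u)>MN_n/n\}$. With probability tending to one, all noise variables are at most $n$ in absolute value. On that event, (6) and (7) provide a fixed $k$ such that $|\log\Lambda(u)-\log\Lambda(w)|\le1$ for $u,w\in\mathcal F_n$ with $\|u-w\|_{C^2}\le2n^{-k}$.

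Choose a deterministic $2n^{-k}$-net of $\mathcal B_n$, contained in $\mathcal B_n$, with at most $e^{C_1N_n}$ elements. The constant $C_1$ does not depend on $M$. Since $1-e^{-y/8}\ge\min(y,1)/9$ for $y\ge0$, each net point $w$ satisfies

$$\mathbb E\,\Lambda(w)^{1/2}=\Big(\int e^{-r_w^2/8}d\mu\int e^{-\tilde r_w^2/8}d\nu\Big)^n\le e^{-n\mathcal T(w)/9}\le e^{-MN_n/9}.$$

Thus $\Lambda(w)>e^{-MN_n/9}$ has probability at most $e^{-MN_n/18}$. Take $M>18(C_1+\xi+2)$. A union bound gives $\sup_{\mathcal B_n}\Lambda\le e^{1-MN_n/9}$ with probability tending to one. Together with (8), this proves the lemma. ∎

### A.2. Proof of Proposition 4.2

The functions $\sigma,\sigma',\sigma''$ and their local Lipschitz constants grow polynomially, and the same holds for the cutoff. The chain rule and induction over the layers therefore give

$$\|u_\theta\|_{C^2}\le t^{C_2},\qquad\|u_\theta-u_{\theta'}\|_{C^2}\le t^{C_2}\|\theta-\theta'\|_\infty \tag{9}$$

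for networks of a common width $W\le t$ with parameters bounded by $t^2$.

**Verifying (4).** Let $v_n=u_{\theta_0}\in\mathcal F(t)$ with $t\asymp n^a$. The width of $\theta_0$ has prior probability at least $e^{-O(t\log t)}$. Given the width, its support has probability at least

$$(1+T^{\lambda_S})^{-t}(1+T^{-\lambda_S})^{-T}\ge e^{-O(t\log t)}.$$

The event $B-t\log t\in[1,2]$ also has probability at least $e^{-O(t\log t)}$. Given these events, each active parameter lies within $t^{-C_2}/n$ of its target with probability at least $n^{-O(1)}$. Multiplying these bounds and using (9) gives (4) for some $\xi$.

**Verifying (5).** Since $\lambda_S\ge1$, a union bound gives $\Pi(\|\theta\|_0\ge m\mid W)\le1/m!$. Combining this with the tails of $W$ and $B$ gives $\Pi(\mathcal F(t)^c)\le e^{-c_0t\log t}$ for some $c_0>0$ and all large $t$. Take $t=Cn^a$ with a sufficiently large integer $C$.

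**Verifying (6).** The class $\mathcal F(t)$ involves at most $t$ widths and $(O(t^2))^t$ supports per width. By (9), a grid of $n^{O(t)}$ points on each support gives an $n^{-k}$-net. The norm bound also follows from (9). ∎

### A.3. Proof of Proposition 4.3

Put $t=n^a$. We say that a network has *size $t$* if it has $O(t)$ neurons and nonzero parameters, and all parameters are $O(t)$. We first choose two networks of size $t$: a network $G$ with $L-2$ hidden layers, and a network $R$ with $h\le L-2$ hidden layers. Write

$$e=(3^{L-h}-1)/2,\qquad q=3^{L-h-2}.$$

*Case 1.* Choose $\rho\in C^\infty(\bar\Omega)$ that vanishes on $\partial\Omega$ and satisfies $\operatorname{dist}(\cdot,\partial\Omega)\lesssim\rho\le1/2$. Let

$$l=\lceil n^{1/(d+2\beta)}\rceil,\qquad\gamma=3(d+2\beta),\qquad h=1+\lceil\log_3(d+\gamma)\rceil.$$

Define $L_0$ as the least $L\ge h+2$ with $ae\ge2$. It is of order $\log(d+\beta)$. Apply Lemma C.2 to a $C^\beta$ extension of $g$, and to $1-\rho$ with smoothness $\gamma$. This gives

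$$\sup_{\partial\Omega}|G-g|\lesssim n^{(a-1)/2},\qquad\sup_{\bar\Omega}|R-(1-\rho)|\lesssim n^{-3}.$$

Set $D=n^2$.

*Case 2.* Let $G$ be the given network. Let $R=|x|^2$, which has $h=1$ by Lemma C.1. Set $D=t^e$.

In both cases, for large $n$, we have $D\le t^e$, $D/n\to\infty$, and $R\ge0$ on $\bar\Omega$. Moreover, $G$ is bounded on $\bar\Omega$ uniformly in $n$.

**Amplification.** The network $R$ has no output bias. Its output weights and the parameters of its last hidden layer are $O(1)$. Multiplying all of these by $t$ produces $t^4R$ as an input to layer $h+1$. Now apply $z\mapsto t\sigma(z)$ exactly $L-h-2$ times. This produces $t^eR^q$ as an input to layer $L-1$.

The same construction applied to the constant function $1$ produces $t^e$. Therefore

$$P=D(1-R^q)$$

is a linear combination of neurons in layer $L-2$ of a network of size $t$, with coefficients $O(t)$.

**Gating.** Fix four distinct constants $b_i>\sup_n\|G\|_{L^\infty(\Omega)}+1$. Choose $c_i$ so that $\sum_ic_i(y+b_i)^3=y$ for all $y$, and define

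$$v_n=\operatorname{clip}\Big(\sum_{i=1}^4c_i\,\sigma(G+b_i-P)\Big).$$

After padding the layers with zeros, $v_n\in\mathcal F(O(t))$.

Let $\Omega_n=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>C_3/D\}$, so that $n\mu(\Omega\setminus\Omega_n)\to0$. On $\Omega_n$ we have $0\le R\le1$ and

$$P\ge D(1-R)\gtrsim D\operatorname{dist}(\cdot,\partial\Omega).$$

If $C_3$ is large, all four neurons vanish on this open set. Hence $\mathcal Lv_n=0$ there.

On $\partial\Omega$ we have $|P|\lesssim1/n$, so all four neurons are active and $v_n=\operatorname{clip}(G-P)$. The cutoff is Lipschitz and fixes $g$. Thus $|v_n-g|\lesssim n^{(a-1)/2}$ on $\partial\Omega$, which proves (3). ∎

### A.4. Proof of Proposition 4.4

Since $a<d/(d+2s)$, we can choose $b_1>a/d$ and $b_2$ with $sb_1<b_2<(1-a)/2$. Put

$$j=\lceil b_1\log_2n\rceil,\qquad\alpha_n=\tau j^{-2}2^{-js},\qquad\delta_n=n^{-b_2}.$$

Then

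$$\delta_n/\alpha_n\to0,\qquad N_n/(n\delta_n^2)\to0,\qquad N_n/2^{jd}\to0. \tag{10}$$

Fix a rational $\eta>0$ and a deterministic $w\in C^2(\bar\Omega)$. Consider the random variable

$$m(w)=\mu\{|w|\ge\eta,\ |\mathcal Lw|\le2\delta_n\}.$$

Condition on all the coefficients in (2) outside level $j$. At a point $x$ of the open dyadic cube indexed by $k$, the value $\mathcal Lw(x)$ is an affine function of $\xi_{jk}$ alone. Its slope is $\alpha_n\psi(2^jx-k)w(x)$. Only $O(2^{jd})$ cubes meet $\Omega$, so the conditional expectation of $m(w)$ is at most a constant times

$$\int_{(0,1)^d}\min\Big\{1,\frac{4\delta_n}{\eta\,\alpha_n\psi(y)}\Big\}\,dy .$$

This bound does not depend on $w$ or on the conditioning. It tends to zero by dominated convergence.

The contributions of different cubes to $m(w)$ are conditionally independent, and each is $O(2^{-jd})$. For large $n$, Hoeffding's inequality gives

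$$\mathbb P_V\big(m(w)>\eta\big)\le\exp(-c_0\eta^22^{jd})$$

with a constant $c_0>0$.

Take a $1/n$-net of $\mathcal F_n$ with $e^{O(N_n)}$ elements, chosen independently of $V$. By (10), the union bound over this net is summable in $n$. By the Borel–Cantelli lemma, almost surely, $m(w)\le\eta$ for all net points and all large $n$. We intersect these events over rational $\eta$.

Now let $u\in\mathcal F_n$ satisfy $\mathcal T(u)\le MN_n/n$, and let $w$ be a net point within $1/n$ of $u$. For large $n$, we have $|u-w|\le\eta$ and $|\mathcal L(u-w)|\le\delta_n$ on $\Omega$. Hence

$$\mu(|u|\ge2\eta)\le m(w)+\mu(|\mathcal Lu|>\delta_n)\le\eta+\frac{MN_n}{n\delta_n^2}.$$

The last term tends to zero by (10), and $\eta$ is arbitrarily small. ∎

### A.5. Proof of Lemma 4.5

Given $\varphi\in C_c^\infty(\Omega)$ with $|\varphi|\le1$, solve $\mathcal L\zeta=\varphi$ with $\zeta=0$ on $\partial\Omega$. The $W^{2,q}$ estimate with $q>d$ (Gilbarg and Trudinger, 2001, Lemma 9.17) and the Sobolev embedding give $\|\zeta\|_{C^1(\bar\Omega)}\lesssim1$. With $\mathbf n$ the outer normal, Green's identity reads

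$$\int_\Omega(u-u^*)\varphi=\int_\Omega(\mathcal Lu-f)\zeta-\int_{\partial\Omega}(u-g)\,\mathbf n\cdot A\nabla\zeta .$$

Taking the supremum over $\varphi$ yields

$$\|u-u^*\|_{L^1(\Omega)}\lesssim\|\mathcal Lu-f\|_{L^1(\Omega)}+\|u-g\|_{L^1(\partial\Omega)}.$$

Since $u-g$ is uniformly bounded, the boundary term is $O(\mathcal T(u)^{1/2})$. The same bound holds for the interior integral over $\{|\mathcal Lu-f|\le1\}$. The remaining set has $\mu$-measure at most $\mathcal T(u)$. By Cauchy–Schwarz it contributes $O(\mathcal T(u)^{1/2}\mathcal E(u)^{1/2})$. ∎

### A.6. Proof of Proposition 4.6

**Networks along a line.** Restrict $f_\theta$ to a segment in $\Omega$ parallel to $e_1$. We count polynomial pieces as in Telgarsky (2016). Each hidden layer has at most $t$ inputs, and on each existing piece they are polynomials of degree at most $p$. Cutting at the roots of those that are not identically zero multiplies the number of pieces by $O(t)$. Thus $f_\theta$ has $O(t^{L-1})$ pieces.

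Measure a polynomial in $x_1$ by the sum of the absolute values of its coefficients. This norm is submultiplicative. On every piece, the outputs of the $\ell$-th affine map have norm at most $m_\ell$, where

$$m_1=(d+1)t,\qquad m_{\ell+1}=2t^2m_\ell^3.$$

Hence $m_L\lesssim t^{2p-1}$. In the interior of each piece we therefore have $|\partial_1^jf_\theta|\lesssim t^{2p-1}$ for every fixed $j$.

**Comparison with the solution.** Set

$$j=r+\Big\lceil\sqrt{2p(r+2)/(L-1)}\Big\rceil,\qquad\delta=t^{-2p/(j-r)}.$$

By Lemma C.4, $|\partial_1^ju^*|\gtrsim\delta^{r-j}=t^{2p}$ on the cube $-e_2+\delta Q$. For large $t$, it follows that $|\partial_1^j(u^*-f_\theta)|\gtrsim\delta^{r-j}$ on each piece of each $e_1$-segment across this cube.

Let $\varepsilon=c_1\delta^rt^{-(L-1)j}$. By Lemma C.3, the part of such a segment where $|u^*-f_\theta|\le\varepsilon$ has length

$$\lesssim t^{L-1}(\varepsilon\delta^{j-r})^{1/j}=c_1^{1/j}\delta .$$

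For a small constant $c_1$, this is at most half the length of the segment.

The maximum principle gives $0\le u^*\le c<F$. Since the cutoff is nondecreasing and fixes $[-F,F]$,

$$|u_\theta-u^*|\ge\min\{|f_\theta-u^*|,\,F-c\}.$$

Therefore, for large $t$, $|u_\theta-u^*|\ge\varepsilon$ on at least half of the cube.

Rotations that fix $e_1$ preserve $u^*$, so the argument applies to each rotated cube. There are $\gtrsim\delta^{2-d}$ disjoint such cubes; when $d=2$, one suffices. Consequently

$$\|u_\theta-u^*\|_{L^1(\Omega)}\gtrsim\delta^2\varepsilon\gtrsim t^{-2p(r+2)/(j-r)-(L-1)j}\ge t^{-\omega}.\qquad∎$$

## B. Proof of the main results

### B.1. Proof of Theorem 3.1 and Corollary 3.2

Proposition 4.3 gives an $a$-fit with $a<d/(d+2s)$, where $a$ does not depend on $g$. For the ball, this uses the equivalence

$$\frac2{3^{L-1}-1}<\frac d{d+2s}\iff 3^{L-1}>3+\frac{4s}d.$$

By Lemma 4.1 and Proposition 4.2, the posterior concentrates on

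$$E_n=\{u\in\mathcal F(Cn^a):\mathcal T(u)\le MN_n/n\}.$$

Apply Proposition 4.4 for every integer $C$. This gives one set of potentials, of probability one, that works for all $g$. For these potentials, $\sup_{E_n}\|u\|_{L^2(\Omega)}\to0$, because $|u|\le2F$. Also $\|u-g\|_{L^2(\partial\Omega)}^2\lesssim\mathcal T(u)\to0$ on $E_n$.

Since $g\ne0$, the continuous function $u^*$ is nonzero in $L^1(\Omega)$. Thus $\|u-u^*\|_{L^1}\gtrsim1$ on $E_n$ for large $n$. Lemma 4.5 gives $\mathcal E(u)\gtrsim n^{1-a}/\log n$, which eventually exceeds $\epsilon_n^{-2}$.

For the corollary, concentration at zero and the bound $|u|\le2F$ imply that the posterior mean tends to zero in probability. The radius of the credible ball then tends to zero in probability as well. ∎

### B.2. Proof of Theorem 3.3

Let $t=n^{a/2}$, and let $\chi$ be the $H$-fold composition of $y\mapsto\tanh(ty)$. Define

$$v_n(x)=g(1)\big(1-\chi(1-x)\big)+g(-1)\big(1-\chi(1+x)\big).$$

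This is a network of width two. After padding with zeros, its parameter vector satisfies $\|\theta_0\|_2^2\lesssim n^a$.

For $z\ge0$ we have $\tanh z\ge\min(z,1)/2$. By induction, for $y\ge0$ the argument of the last tanh in $\chi(y)$ is at least $\min(2^{1-H}t^Hy,\,t/2)$. If $y\ge\delta_n:=t^{-H}\log^2n$, this argument is $\gtrsim\log^2n$. Its first two derivatives in $y$ are at most $n^{O(1)}$ in absolute value.

The functions $1-\tanh z$, $\tanh'z$ and $\tanh''z$ are all $O(e^{-2z})$. Hence $1-\chi$, $\chi'$ and $\chi''$ are $O(1/n)$ on $[\delta_n,2]$. Since $\chi(0)=0$ and $n\delta_n\to0$, the sequence $v_n$ is an $a$-fit with $\Omega_n=\{|x|<1-\delta_n\}$.

There are $T=O(n^a)$ parameters. Let $\mathcal F_n$ consist of the networks with $\|\theta\|_\infty\le n$. On this parameter set, the map into $C^2$ has norm and Lipschitz constant at most $n^{C_4}$, which gives (6). The bound $\Pi(\mathcal F_n^c)\le2Te^{-n^2/2}$ gives (5). The cube of radius $n^{-C_4-1}$ around $\theta_0$ has Gaussian mass at least $n^{-O(T)}e^{-\|\theta_0\|_2^2}$, which gives (4). Lemma 4.1 and Proposition 4.4 with $d=1$ complete the proof. ∎

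### B.3. Proof of Theorem 3.4

Let $p$ and $\omega$ be as in Proposition 4.6, and put $x=\kappa/6<1/12$. Then $p=(r+2)(L-1)/x^2>1440$, and

$$\frac{2}{p-1}\Big(\omega+\frac12\Big)\le\frac{2p}{p-1}\big(2\sqrt2\,x+x^2\big)<6x=\kappa .$$

We can therefore choose $2/(p-1)<a<b<1$ with $b(\omega+1/2)<\kappa$.

The function $c\max(x_1,0)^r$ is a network with $\log_3r\le L-2$ hidden layers. By Lemma C.1 it can be represented on $\bar\Omega$ with exactly $L-2$. Propositions 4.3 and 4.2 and Lemma 4.1 now show that the posterior concentrates on functions $u_\theta$ with

$$W\le n^b,\qquad\|\theta\|_\infty\le n^b,\qquad\mathcal T(u_\theta)\le n^{b-1}.$$

For these functions, Proposition 4.6 gives $\|u_\theta-u^*\|_{L^1}\gtrsim n^{-b\omega}$. Lemma 4.5 then gives

$$1+\mathcal E(u_\theta)^{1/2}\gtrsim n^{1/2-b(\omega+1/2)}.$$

Since $b(\omega+1/2)<\kappa<1/2$, both claimed inequalities hold for large $n$. ∎

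### B.4. Proof of Theorem 3.6

Let $a=d/(d+2s)$, so that $N_n/n=\epsilon_n^2$. Apply Lemma C.2 to $u^*$ with $h=L-1$ and $l=\lceil n^{1/(d+2s)}\rceil$. This gives a network $v_n$ with $\|v_n-u^*\|_{C^2}\lesssim n^{(a-1)/2}$. For large $n$ the cutoff does not change $v_n$, so it is an $a$-fit in $\mathcal F(O(n^a))$ with $\Omega_n=\Omega$. Proposition 4.2 and Lemma 4.1 give the first claim.

The set $\{\|u\|_{C^2}\le K+1\}$ has positive prior mass and eventually contains the ball in (4). Conditioning on it therefore preserves (4)–(6). On this set both residuals are uniformly bounded, so $\mathcal E\lesssim\mathcal T$. The second claim follows. ∎

## C. Auxiliary tools

### C.1. Network constructions

All networks in this subsection have zero output bias.

**Lemma C.1.** *Fix $h\ge1$ and a bounded box. On that box, every polynomial of degree at most $3^h$ with $O(1)$ coefficients equals a network with $h$ hidden layers and $O(1)$ parameters, each of magnitude $O(1)$.*

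*Proof.* If an affine function $\ell$ is positive on the box, applying $\sigma$ to it $h$ times gives $\ell^{3^h}$. Such $\ell$ form a nonempty open set. A linear functional that annihilates their powers therefore annihilates $\ell^{3^h}$ for every affine $\ell$. Expanding in the coefficients of $\ell$ shows that it annihilates every monomial of degree at most $3^h$. So these powers span the polynomials in question. Fix a basis among them and compute its elements in parallel. ∎

The next lemma is a variant of the spline approximation in Zhao and Lu (2026, Proposition 4.2). We include a proof because we need to know in which layer the large weights occur.

**Lemma C.2.** *Let $\gamma>2$, $\phi\in C^\gamma(\bar\Omega)$ and $h\ge1+\lceil\log_3(d+\gamma)\rceil$. For each $l\in\mathbb N$ there is a network $\phi_l$ with $h$ hidden layers, and with $O(l^d)$ neurons and nonzero parameters, such that*

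$$\|\phi_l-\phi\|_{C^m(\bar\Omega)}\lesssim l^{m-\gamma},\qquad m=0,1,2.$$

*Its first-layer parameters are $O(l)$, and all its other parameters are $O(1)$.*

*Proof.* Extend $\phi$ to a function in $C^\gamma(\mathbb R^d)$. The cubic B-spline $b(y)=\frac16\sum_{i=0}^4(-1)^i\binom4i\sigma(y-i)$ is supported in $[0,4]$, and its integer translates sum to one. Let $P_k$ be the Taylor polynomial of $\phi$ at $k/l$ of degree $\lceil\gamma\rceil-1$. Set

$$\phi_l(x)=\sum_kP_k(x)\prod_{i=1}^db(lx_i-k_i),$$

where the sum runs over the $O(l^d)$ indices for which the support of the product meets $\bar\Omega$.

On the $k$-th support, the derivatives of $P_k-\phi$ of order $m\le2$ are $O(l^{m-\gamma})$. The supports have bounded overlap, so Leibniz's rule gives the error bound.

Each summand is a polynomial of degree at most $d+\gamma$, with bounded coefficients, in the $2d$ bounded variables $x_i$ and $b(lx_i-k_i)$. Each of these variables is a linear combination, with bounded coefficients, of $O(1)$ first-layer neurons whose parameters are $O(l)$. Lemma C.1 computes the summand with the remaining $h-1$ layers. ∎

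### C.2. Tools for Proposition 4.6

The first tool is the classical sublevel set estimate; see Carbery et al. (1999).

**Lemma C.3.** *If $\phi$ is $C^j$ on an interval and $|\phi^{(j)}|\ge m>0$ there, then $\{|\phi|\le\varepsilon\}$ has measure at most $C_j(\varepsilon/m)^{1/j}$.*

*Proof.* A set of measure $\ell>0$ contains $j+1$ points at mutual distances at least $\ell/(2j+2)$. Choose such points in the sublevel set. The divided difference of $\phi$ at these points has absolute value at most $C_j'\varepsilon\ell^{-j}$. It also equals $\phi^{(j)}(y)/j!$ for some $y$ in the interval. ∎

**Lemma C.4.** *Let $u^*$ be the solution in Theorem 3.4, and let $j>r$. There is a closed axis-parallel cube $Q\subset\{\zeta\in\mathbb R^d:\zeta_2>0\}$ such that, for small $\delta>0$,*

$$|\partial_1^ju^*|\gtrsim\delta^{r-j}\quad\text{on }-e_2+\delta Q\subset\Omega .$$

*Proof.* By linearity we may take $c=1$. For $z=x_1+iy$ with $y\ge0$ and $\arg z\in[0,\pi]$, define

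$$U(x_1,y)=\pi^{-1}\operatorname{Im}\big[z^r(i\pi-\log z)\big].$$

This function is harmonic for $y>0$, and $U(x_1,0)=\max(x_1,0)^r$. Substitute $y=(1-|x|^2)/2$ and call the resulting function $\Phi(x)$. Then $\Phi=g$ on $\partial\Omega$, and

$$\Delta\Phi=-2x_1U_{x_1y}-2yU_{yy}-d\,U_y .$$

The right side is a polynomial plus $\operatorname{Im}[P(x_1,y)\log z]$, where $P$ is a homogeneous polynomial of degree $r-1$. Hence $\mathcal L\Phi\in C^{r-2,1/2}(\bar\Omega)$. Since $u^*-\Phi$ vanishes on $\partial\Omega$, global Schauder regularity (Gilbarg and Trudinger, 2001, Theorem 6.19) gives $u^*-\Phi\in C^{r,1/2}(\bar\Omega)$.

Next, $\partial_1^r\Phi=(\partial_{x_1}-x_1\partial_y)^rU$. One term of this expression is $\partial_{x_1}^rU=r!\,(1-\arg z/\pi)$. Every other term either has fewer than $r$ derivatives of $U$, or has a factor $x_1$ and is $O(|z|\,|\log|z||)$ near $z=0$. All these other terms are continuous on $\bar\Omega$. Thus $v=\partial_1^ru^*$ equals $-(r!/\pi)\arg z$ plus a function continuous on $\bar\Omega$.

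Put $v_\delta(\zeta)=v(-e_2+\delta\zeta)$. At these points $z/\delta\to\zeta_1+i\zeta_2$ as $\delta\to0$. So $v_\delta$ converges, locally uniformly on $\{\zeta_2>0\}$, to

$$\text{const}-\frac{r!}{\pi}\arg(\zeta_1+i\zeta_2).$$

Because $\Delta v_\delta=\delta^2v_\delta$, interior estimates give local uniform convergence of all derivatives. The limit is bounded and nonconstant in $\zeta_1$, so it is not a polynomial in $\zeta_1$. Its derivative of order $j-r$ in $\zeta_1$ is therefore bounded away from zero on some closed cube $Q$. The identity $\partial_{\zeta_1}^{j-r}v_\delta(\zeta)=\delta^{j-r}(\partial_1^ju^*)(-e_2+\delta\zeta)$ finishes the proof. ∎
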